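\documentclass[11pt]{article}

\usepackage[a4paper,margin=27mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\K}{\mathbb K}
\newcommand{\M}{\mathsf M}
\newcommand{\B}{\mathsf B}
\newcommand{\E}{\mathsf E}
\newcommand{\I}{\mathsf I}

\title{A Short Proof of the Generic Characteristic-Zero Equivalence\\
Between Derivative B\'ezout Inversion and Multipoint Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $Z=\prod_{i=1}^m(X-a_i)$ have distinct roots, and let $(s,t)$ be the
solution of $sZ+tZ'=1$ with $\deg t<m$. Zeng proved that, for generic
straight-line programs in characteristic zero, computing $(s,t)$ from the
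roots is equivalent to multipoint evaluation and to interpolation, up to
constant factors and a constant number of polynomial multiplications. We give
a short proof. The reduction of evaluation to the B\'ezout problem becomes one
division and one gradient: the expansion of $-s/t$ at infinity begins with the
power sums of the roots, and the Jacobian of the power sums is a scaled
Vandermonde matrix. This reduction no longer reconstructs $Z$. We also prove
the other two reductions, quoting only the cost of power series arithmetic. A
separate argument, in the same generic model, extends the equivalence with
interpolation and the $\Omega(m\log m)$ nonscalar lower bound to every infinite
field.
\end{abstract}

\section{Introduction}

Take distinct nodes $a_1,\ldots,a_m$ in a field and put $Z=\prod_i(X-a_i)$.
Since $Z$ and $Z'$ are coprime, exactly one pair of polynomials, the
\emph{canonical pair}, satisfies
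\begin{equation}\label{eq:bezout}
  sZ+tZ'=1,\qquad \deg t<m,\quad \deg s<m-1.
\end{equation}
Write $\M(m)$ for the cost of polynomial multiplication. The tree algorithms of
Borodin and Moenck~\cite{BM} perform multipoint evaluation and interpolation in
$O(\M(m)\log m)$ operations, and they yield $(s,t)$ within the same bound. One
would like to know whether the pair is any easier than these two problems.

For generic straight-line programs in characteristic zero it is not. Bostan and
Schost~\cite{BS} showed that evaluation and interpolation are equivalent up to
constant factors and $O(\M(m))$ operations, and Zeng~\cite[Theorem~4.1]{Zeng}
added the canonical pair to this equivalence. The main task is to turn a
program for the pair into a program for evaluation. Zeng shows that the
coefficient of $X^{m-1}$ in $t$ is generically nonzero, recovers $Z$ by solving
a differential equation in power series, and differentiates the resulting
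program in forward mode. A transposition reduction quoted from~\cite{BS} then
gives evaluation. The rest of the proof quotes both main theorems
of~\cite{BS}.

This note does three things.
\begin{enumerate}[leftmargin=2.1em]
\item It obtains evaluation directly from the pair. A single division gives the
  power sums of the nodes, and a single gradient of a linear combination of
  them gives the values of a polynomial. The nonvanishing lemma, the recovery
  of $Z$, the forward differentiation and the quoted reduction all drop out of
  this direction.
\item It completes the equivalence by a cycle of three reductions, each one
  paragraph long and each driven by reverse differentiation. No theorem
  of~\cite{BS} or~\cite{Zeng} is used.
\item As a supplement, it shows that over any infinite field the generic
  B\'ezout problem remains equivalent to interpolation and needs
  $\Omega(m\log m)$ nonscalar operations.
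\end{enumerate}

Several ingredients are borrowed. The approximation of $Z'/Z$ by $-s/t$ is, in
reversed coordinates, Zeng's differential equation, and differentiating with
respect to the nodes also occurs in~\cite{Zeng}. Reverse differentiation is due
to Linnainmaa~\cite{Lin} and to Baur and Strassen~\cite{BaSt}, who applied it
to a single power sum to obtain a lower bound. Our second and third reductions
rearrange ideas of~\cite{BS}, and the third is close to the corresponding step
of~\cite{Zeng}; we claim no novelty for them. The simplification comes from
stopping at the power sums and differentiating there, in reverse mode.

\section{The model and the classical tools}\label{sec:model}

\subsection{Programs and polynomial arithmetic}

Throughout, $\K$ is an infinite field, $m\ge3$, and the nodes
$a=(a_1,\ldots,a_m)$ are indeterminates. A \emph{program} is a generic rational
straight-line program: it applies $+,-,\times,/$ to its inputs and to constants
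of $\K$, and never divides by the zero rational function. Its size is the
number of operations. It is \emph{linear} in an input vector $v$ if values
depending on $v$ are only added to or subtracted from one another, or scaled by
values not depending on $v$. No divisor then depends on $v$, so any vector may
be substituted for $v$.

We assume the usual regularity of $\M$, in particular $\M(m)\ge m$. Put
$\sigma_k=\sum_i a_i^k$. By Newton iteration, each of the following costs
$O(\M(m))$ operations; see~\cite[Chapter~9]{GG} for the first
and~\cite{Brent,BFSS} for the second.
\begin{enumerate}[label=(\alph*),leftmargin=2.1em]
\item Computing $O(m)$ terms of the expansion of $f/g$ in powers of $1/X$, for
  polynomials $f$ and $g\ne0$ of degree $O(m)$. This includes exact division.
  The only quantity inverted is the leading coefficient of $g$. For
  $g\in\K(a)[X]$ this is a nonzero rational function, whose position is built
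  into the program.
\item In characteristic zero, computing $Z$ from $\sigma_1,\ldots,\sigma_m$
  through $x^mZ(1/x)=\exp\bigl(-\sum_{k\ge1}\sigma_kx^k/k\bigr)$.
\end{enumerate}
We also use Lagrange's formula for the polynomial $P$ of degree $<m$ with
$P(a_i)=v_i$:
\begin{equation}\label{eq:lagrange}
  P=Z\sum_{i=1}^m\frac{v_i/Z'(a_i)}{X-a_i}.
\end{equation}

\subsection{Reverse differentiation}

Both statements below are standard~\cite{BaSt,BLS}. We include proofs because
we need the resulting programs to be linear.

\begin{lemma}[Reverse differentiation]\label{lem:reverse}
If a program of size $L$ computes $f_1,\ldots,f_r\in\K(x_1,\ldots,x_n)$, then a
program of size $O(L+r)$, linear in $w$, computes all the sums
$\sum_j w_j\,\partial f_j/\partial x_i$, $1\le i\le n$, from $x$ and $w$.
\end{lemma}

\begin{proof}
Run the program, and let $g_1,g_2,\ldots$ be its inputs, constants and results.
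Write $\sum_jw_j\,df_j=\sum_k\lambda_k\,dg_k$ by placing the weights $w_j$ on
the outputs. Now visit the instructions from last to first. If $g_k$ is
$g_i\pm g_j$, $g_ig_j$ or $g_i/g_j$, then $dg_k=\alpha\,dg_i+\beta\,dg_j$ with
$(\alpha,\beta)$ equal to $(1,\pm1)$, $(g_j,g_i)$ or $(1/g_j,-g_k/g_j)$,
respectively. Eliminate $dg_k$ by adding $\alpha\lambda_k$ to $\lambda_i$ and
$\beta\lambda_k$ to $\lambda_j$. This takes $O(1)$ operations, is linear in
$w$, and introduces no new divisor. At the end only the $dx_i$ remain, and
their weights are the required sums.
\end{proof}

\begin{corollary}[Transposition]\label{cor:transpose}
Let $G$ be an $m\times m$ matrix over $\K(a)$. If a program of size $L$
computes $Gv$ from $(a,v)$, then a program of size $O(L+m)$, linear in $w$,
computes $G^{\mathsf T}w$ from $(a,w)$.
\end{corollary}

\begin{proof}
In Lemma~\ref{lem:reverse}, keep the derivatives with respect to $v$. They form
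the vector $G^{\mathsf T}w$, which does not involve $v$. Since $\K$ is
infinite, we may fix $v$ at a constant vector for which no divisor vanishes
identically.
\end{proof}

Transposing twice makes any program for $Gv$ linear in $v$, with size $O(L+m)$.
So we need not check linearity of the programs that we construct.

\section{Recovering the power sums}\label{sec:sums}

\begin{lemma}\label{lem:sums}
The power sums $\sigma_1,\ldots,\sigma_{m-2}$ can be computed from the
canonical pair in $O(\M(m))$ operations.
\end{lemma}

\begin{proof}
Clearly $t\ne0$. Dividing \eqref{eq:bezout} by $tZ$ gives
\[
  -\frac st=\frac{Z'}Z-\frac1{tZ}
  =\sum_{k\ge0}\sigma_kX^{-k-1}+O(X^{-m}),
\]
because $Z'/Z=\sum_i1/(X-a_i)$ and $\deg(tZ)\ge m$. Expand the left side
by~(a).
\end{proof}

\section{Equivalence with evaluation and interpolation}\label{sec:equiv}

As in~\cite{Zeng}, we compare three minimum program sizes, always with the
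nodes among the inputs.
\begin{itemize}[leftmargin=2.1em]
\item $\B(m)$: computing all coefficients of $s$ and $t$.
\item $\E(m)$: computing $P(a_1),\ldots,P(a_m)$ for $P=\sum_{j<m}p_jX^j$, by a
  program linear in $p$.
\item $\I(m)$: computing the coefficients of $P$ from the values $v_i=P(a_i)$,
  by a program linear in~$v$.
\end{itemize}

\begin{theorem}[Generic equivalence; Zeng]\label{thm:main}
If $\K$ has characteristic zero, then
\[
  \B(m)+\M(m)=\Theta\bigl(\E(m)+\M(m)\bigr)=\Theta\bigl(\I(m)+\M(m)\bigr).
\]
\end{theorem}

\begin{proof}
\emph{Step 1: $\E(m)=O(\B(m)+\M(m))$.}
By Lemma~\ref{lem:sums}, a program of size $\B(m)+O(\M(m))$ computes
$\sigma_1,\ldots,\sigma_{m-2}$ from the nodes. Since
$\partial\sigma_k/\partial a_i=ka_i^{k-1}$,
\[
  P(a_i)=p_0+p_1a_i
  +a_i^2\sum_{k=1}^{m-2}\frac{p_{k+1}}k\,\frac{\partial\sigma_k}{\partial a_i}.
\]
Lemma~\ref{lem:reverse} with $w_k=p_{k+1}/k$ computes these sums for all $i$ at
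once, and $O(m)$ more operations give the values.

\smallskip
\emph{Step 2: $\I(m)=O(\E(m)+\M(m))$.}
The transposed evaluation program maps $c$ to the numbers $\sum_ic_ia_i^k$,
$0\le k<m$. With $c_i=a_i$ these are $\sigma_1,\ldots,\sigma_m$, and (b) gives
$Z$. Evaluate $Z'$ at the nodes, and run the transposed program again with
$c_i=v_i/Z'(a_i)$. Its outputs are the coefficients of $X^{-1},\ldots,X^{-m}$
in $\sum_ic_i/(X-a_i)$, which equals $P/Z$ by \eqref{eq:lagrange}. Multiply
this truncated series by $Z$. The result is $P+O(X^{-1})$, so its polynomial
part is $P$.

\smallskip
\emph{Step 3: $\B(m)=O(\I(m)+\M(m))$.}
Interpolate $(1,0,\ldots,0)$, make the result monic, and multiply by $X-a_1$;
this gives $Z$. By \eqref{eq:lagrange}, the coefficient of $X^{m-1}$ in the
interpolant of $v$ is $\sum_iv_i/Z'(a_i)$. Hence the transposed interpolation
program maps $(0,\ldots,0,1)$ to the vector $(1/Z'(a_i))_i$. By
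\eqref{eq:bezout} these are the values $t(a_i)$, so one more interpolation
gives $t$. The division $s=(1-tZ')/Z$ completes the pair.

\smallskip
The three bounds form a cycle, which proves the theorem.
\end{proof}

\section{Positive characteristic and nonscalar optimality}\label{sec:positive}

This section is a supplement and plays no part in the proof above. In
characteristic $p$ one canonical pair need not determine $Z$, as the family
$X^p+cX+d$ shows~\cite[Proposition~6.1]{Zeng}. A program for the pair can,
however, be run twice.

\begin{lemma}\label{lem:two}
Over any infinite field, two runs of a program for the canonical pair, followed
by a bounded number of sums, products and exact divisions of polynomials of
degree $O(m)$, compute $Z$.
\end{lemma}

\begin{proof}
Write $Z=(X-a_1)W$. Then \eqref{eq:bezout} reads
\[
  UW+VW'=1,\qquad U=(X-a_1)s+t,\quad V=(X-a_1)t.
\]
For all but finitely many $b\in\K$, the program is still defined after
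substituting $b$ for $a_1$. Fix such a $b$. The second run gives a pair
$(s_*,t_*)$ for $(X-b)W$, and in the same way $U_*W+V_*W'=1$ with
$V_*=(X-b)t_*$. Eliminating $W'$ yields
\[
  (UV_*-U_*V)\,W=V_*-V.
\]
At $X=a_1$ the right side equals $(a_1-b)t_*(a_1)$. This is nonzero, since
$t_*$ is a nonzero polynomial whose coefficients do not involve $a_1$. So one
exact division gives $W$, and hence $Z$.
\end{proof}

Call a multiplication or division \emph{nonscalar} unless it is a scaling by a
constant of $\K$. Strassen~\cite{Str} proved that, over an infinite field,
every program for the elementary symmetric functions of $m$ variables has at
least $m\log_2(m/e)$ nonscalar operations.

\begin{proposition}\label{prop:any}
Over any infinite field,
\[
  \E(m)=O\bigl(\B(m)+\M(m)\bigr),\qquad
  \B(m)+\M(m)=\Theta\bigl(\I(m)+\M(m)\bigr),
\]
and every program for the canonical pair has $\Omega(m\log m)$ nonscalar
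operations.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:two} computes $Z=X^m+\sum_{k<m}z_kX^k$ in size
$2\B(m)+O(\M(m))$. Given $P$, use (a) to compute the coefficient $w_k$ of
$X^{-k-1}$ in $P/Z$ for $0\le k<m$. Since
$\partial Z/\partial a_i=-Z/(X-a_i)$,
\[
  -\sum_{k<m}w_k\frac{\partial z_k}{\partial a_i}
  =[X^{-1}]\Bigl(\frac PZ\cdot\frac Z{X-a_i}\Bigr)=P(a_i).
\]
(This identity also underlies the transposed evaluation algorithm
of~\cite{BLS}.) Lemma~\ref{lem:reverse} now gives the bound on $\E(m)$. Step~2
used the characteristic only to find $Z$, which we already have, so
$\I(m)=O(\B(m)+\M(m))$. Step~3 holds in every characteristic and gives the
converse.

Over an infinite field, a product of polynomials of degree $O(m)$ takes $O(m)$
nonscalar operations, by evaluation and interpolation at constants. By Newton
iteration, so does an exact division. If a program for the pair has $L$
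nonscalar operations, Lemma~\ref{lem:two} and Strassen's bound therefore give
$2L+O(m)\ge m\log_2(m/e)$.
\end{proof}

In characteristic zero the lower bound is Zeng's
\cite[Proposition~5.1]{Zeng}, where it is also deduced from Strassen's theorem.

\section{Consequences and remaining scope}

In characteristic zero, if $\M(m)=O(m\log m)$, then generic programs of size
$O(m\log m)$ exist for all three problems or for none of them. We do not decide
which. All our statements concern generic programs over infinite fields, and
say nothing about exceptional nodes, branching algorithms or bit complexity. In
positive characteristic, the one bound of Theorem~\ref{thm:main} that we leave
unproved is $\I(m)=O(\E(m)+\M(m))$, because Step~2 relies on~(b).

\section*{Reproducibility and disclosure}

This note was written by a language model. No computer verification was
carried out, and the proofs depend on no computation.

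\end{document}
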